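\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.35in]{geometry}
\usepackage{hyperref}
\biboptions{authoryear,round}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{theo}[lemm]{Theorem}

\newcommand{\gh}{\hat{\gamma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Random Block Maxima:\\ From Exponential Spacings to a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Wager's theorem that the random block maxima estimator of the tail index is asymptotically normal, jointly over thresholds. The estimator equals a weighted mean of independent exponential variables plus a remainder that only contributes bias. Its covariance comes from the probability that two random subsamples share their largest element, which an elementary identity determines. The proof needs no H\'ajek projection or ANOVA decomposition. It also covers the second-order parameter $\rho = 0$, which the original theorem excludes.
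\end{abstract}

\maketitle

\section{Introduction}

Inference about rare events in heavy-tailed data usually begins with a model of the form
\[
1 - F(x) = L(x)\, x^{-1/\gamma},
\]
where $L$ is slowly varying and the tail index $\gamma > 0$ is unknown. Given the order statistics $X_{1,n} \leq \ldots \leq X_{n,n}$ of a positive sample from $F$, the estimator of \citet{hill1975} averages the first $k$ scaled log-spacings:
\begin{equation}
\label{eq:hill}
\gh_H = \frac1k \sum_{j=1}^k j D_j, \qquad D_j := \log X_{n-j+1,n} - \log X_{n-j,n}.
\end{equation}
Its limit law has a simple explanation. For Pareto data the $jD_j$ are independent exponential variables with mean $\gamma$ \citep{renyi1953}, and a small departure from the Pareto model only shifts the mean; see \citet[Theorem 3.2.5]{dehaan2006}. Versions of \eqref{eq:hill} with weights generated by a fixed kernel were studied by \citet{csorgo1985} and \citet{beirlant2002}, among others.

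A second family of estimators averages a function of the largest points of a subsample over all subsamples of a given size. \citet{segers2001} proved consistency for statistics of this kind. \citet{wager2014} introduced the Random Block Maxima (RBM) estimator, which varies much more smoothly with the threshold than $\gh_H$ does, and his main theorem gives its joint limit law at several thresholds. Later, \citet{oorschot2020} analyzed a likelihood fit to all block maxima through a weighted tail empirical process. \citet{oorschot2023} proved asymptotic normality for $U$-statistics whose kernels are location-scale invariant functions of three or more top order statistics. That class does not contain the RBM estimator.

The limit theory for this second family has been laborious. Both \citet{wager2014} and \citet{oorschot2023} approximate a $U$-statistic of growing order by its H\'ajek projection. They must then show that the approximation is accurate, find the limiting form of the projection, and prove that its second moments converge.

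In this paper, we prove Wager's theorem without these steps. The argument has three parts:
\begin{itemize}
\item The RBM estimator is a weighted mean of the $jD_j$. For Pareto data it is thus already a sum of independent variables.
\item The weights form the distribution of the best rank in a random subsample. The covariance is therefore the probability of a tie, which we can find without approximating the weights.
\item The departure from the Pareto case is a $U$-statistic with a small kernel. A crude variance bound lets us replace it by its mean.
\end{itemize}

Several ingredients are borrowed. The plan is modeled on the textbook proof for the Hill estimator, and Wager already points out that his estimator is related to weighted sums of log-ratios. The closest precedent for the third part is \citet[Section 3]{oorschot2023}, who couple their data with a generalized Pareto sample and treat the difference as a second $U$-statistic. The variance bound uses the disjoint-block representation of \citet{hoeffding1963}. Our contribution is to replace the whole projection argument by the first two parts.

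\section{Random Block Maxima}

Let $X_1, \ldots, X_n$ be positive. For $2 \leq s \leq n$, the RBM estimator is
\[
\gh(s) = s\,\big(M(s) - M(s-1)\big), \qquad M(s) = \binom{n}{s}^{-1} \sum_{|I| = s} \max_{i \in I} \log X_i,
\]
where $I$ ranges over subsets of $\{1, \ldots, n\}$. Wager indexes it by the threshold $k = 2n/s$, and writes $RBM_{k,n}$. Given a sequence $k = k(n)$ and $a > 0$, we set $RBM_{ak,n} = \gh(s_a)$, where $s_a = s_a(n)$ is any sequence of integers with
\[
s_a \sim \frac{2n}{ak}.
\]
This allows for any rounding convention.

We use two other expressions for $\gh(s)$. Let $H(X_I)$ be the difference between the largest and second largest of the values $\log X_i$, $i \in I$, and let
\[
w_j(s) = \binom{n-j}{s-1} \Big/ \binom{n}{s}, \qquad 1 \leq j \leq n-1.
\]
Rank the observations from the largest (rank 1) to the smallest, breaking ties in a fixed way, and draw a subsample of size $s$ uniformly without replacement. Counting subsets gives
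\begin{align}
w_j(s) &= \PP[\text{the best rank in the subsample is } j], \label{eq:best} \\
j\,w_j(s) &= \PP[\text{the subsample contains exactly one of the ranks } 1, \ldots, j]. \label{eq:one}
\end{align}
In particular, the weights sum to 1. The largest of them is $w_1(s) = s/n$.

\begin{lemm}
\label{lemm:forms}
For any positive $X_1, \ldots, X_n$ and $2 \leq s \leq n$,
\[
\gh(s) = \binom{n}{s}^{-1} \sum_{|I| = s} H(X_I) = \sum_{j=1}^{n-1} w_j(s) \cdot j D_j.
\]
\end{lemm}

The first equality is Lemma 3.1 of \citet{wager2014}, who also uses the weights $w_j(s)$ to compute $M(s)$. We prove both equalities, and all the results below, in the Appendix.

\section{Asymptotics of Random Block Maxima}

From now on, the $X_i$ are independent with distribution $F$, and
\[
U(t) = \inf\{x : F(x) \geq 1 - 1/t\}, \qquad t > 1.
\]
We assume the second-order condition
\begin{equation}
\label{eq:second}
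\lim_{t \to \infty} \frac{U(tx)/U(t) - x^\gamma}{A(t)} = x^\gamma\, \frac{x^\rho - 1}{\rho} \quad \text{for all } x > 0,
\end{equation}
where $\gamma > 0$, $\rho \leq 0$, and $A(t) \to 0$ has constant sign. When $\rho = 0$, we read $(x^\rho - 1)/\rho$ as $\log x$. We also assume that
\begin{equation}
\label{eq:technical}
\lim_{x \downarrow 0} F(x)\, x^{-1/\beta} = 0 \quad \text{for some } \beta > 0,
\end{equation}
which forces $F(0) = 0$ and $U > 0$. These are Wager's assumptions, except that he requires $\rho < 0$.

We may take $X_i = U(Y_i)$, where the $Y_i$ are independent and $\PP[Y_i > y] = 1/y$ for $y \geq 1$. Define $f$ by
\[
\log U(y) = \gamma \log y + f(y).
\]
Since $U$ is nondecreasing, $H(X_I) = \gamma H(Y_I) + r(Y_I)$, where
\[
r(Y_1, \ldots, Y_s) := f(Y_{s,s}) - f(Y_{s-1,s}).
\]
Averaging over $I$ and applying Lemma \ref{lemm:forms} to both samples, we obtain the exact decomposition
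\begin{equation}
\label{eq:split}
\gh(s) = \gamma \sum_{j=1}^{n-1} w_j(s)\, E_j + R_n(s), \qquad R_n(s) := \binom{n}{s}^{-1} \sum_{|I| = s} r(Y_I).
\end{equation}
Here the $E_j = j\,(\log Y_{n-j+1,n} - \log Y_{n-j,n})$ are the scaled spacings of the standard exponential sample $\log Y_1, \ldots, \log Y_n$. By the representation of \citet{renyi1953}, they are independent and standard exponential. They do not depend on $s$.

For two subsample sizes $s$ and $t$, the leading terms in \eqref{eq:split} have covariance $\gamma^2 c(s,t)$, where
\[
c(s,t) := \sum_{j=1}^{n-1} w_j(s)\, w_j(t).
\]
By \eqref{eq:best}, this is the probability that two independent subsamples have the same best rank.

\begin{lemm}
\label{lemm:tie}
Let $2 \leq s, t \leq n$ and $\theta = 1/s + 1/t$. Then
\[
1 \leq \big((n+1)\theta - 1\big)\, c(s,t) \leq 1 + \theta.
\]
\end{lemm}

The remainder in \eqref{eq:split} is deterministic to first order.

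\begin{lemm}
\label{lemm:remainder}
Assume \eqref{eq:second} and \eqref{eq:technical}. If $s \to \infty$ and $s/n \to 0$, then $R_n(s)/A(s) \to \Gamma(1 - \rho)$ in mean square.
\end{lemm}

These two lemmas and the central limit theorem give the main result. For $\rho < 0$, it is Theorem 3.3 of \citet{wager2014}.

\begin{theo}
\label{theo:main}
Assume \eqref{eq:second} and \eqref{eq:technical}, and let $k = k(n)$ satisfy
\[
k \to \infty, \qquad k/n \to 0, \qquad \sqrt{k}\, A(n/k) \to \lambda \in \RR.
\]
Then, for every $a > 0$,
\[
\sqrt{k}\,\big(RBM_{ak,n} - \gamma\big) \Rightarrow \nn\left(\mu_a, \frac{\gamma^2}{a}\right), \qquad \mu_a := \lambda\, \Gamma(1 - \rho) \left(\frac{a}{2}\right)^{-\rho}.
\]
The convergence holds jointly for any $a_1, \ldots, a_m > 0$, with a multivariate normal limit. The means and covariances converge to those of the limit, and
\[
\lim_{n \to \infty} k \Cov\big[RBM_{a_i k,n},\, RBM_{a_j k,n}\big] = \frac{2\gamma^2}{a_i + a_j}.
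\]
\end{theo}

Condition \eqref{eq:technical} enters only by ensuring that $X_1 > 0$ and that the negative part of $\log X_1$ is square integrable. It can be weakened accordingly.

\subsection{A Comparison with the Original Proof}

In the numbering of the arXiv version, Wager's proof controls the projection error through the decomposition of \citet{efron1981} and a moment calculation for $H$ (Lemmas 3.2 and 8.1). Lemma 8.3 then computes truncated moments of the top two order statistics, and expresses the limiting projection through an incomplete gamma function. It needs a further uniform integrability argument before it can obtain the covariance as an integral. All of this is replaced here by the second equality in Lemma \ref{lemm:forms} and by Lemma \ref{lemm:tie}, each of which is a few lines of counting. The Lindeberg condition also becomes immediate, since our summands are small multiples of variables with one fixed law.

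Both proofs must compute the bias of a single block, and both use an inequality of \citet{drees1998} to do so. Our Lemma \ref{lemm:block} is a shorter form of Wager's Lemmas 8.2 and 8.4. We center $f$ at the deterministic point $s$ rather than at the random point $Y_{s-1,s}$, which reduces the calculation to dominated convergence in one variable.

\section{Conclusion}

The RBM estimator is both a weighted Hill estimator and a $U$-statistic. The first description gives its Gaussian fluctuations, and the second shows that the departure from a Pareto tail only produces bias. Used together, they yield Wager's theorem for all $\rho \leq 0$.

The argument relies on the kernel $H$ being linear in the log-spacings. It therefore does not simplify the theory for nonlinear kernels, such as the Pickands kernel of \citet{oorschot2023}.

\newpage
\section{Appendix: Proofs}

Because $A(t) \to 0$, taking logarithms in \eqref{eq:second} gives
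\begin{equation}
\label{eq:logsecond}
\lim_{t \to \infty} \frac{f(tx) - f(t)}{A(t)} = \frac{x^\rho - 1}{\rho} \quad \text{for all } x > 0.
\end{equation}
We use two standard deterministic facts about a measurable function $f$ satisfying \eqref{eq:logsecond}; see \citet{drees1998} and \citet[Section B.1 and Theorems B.2.1 and B.2.18]{dehaan2006}. Both hold after replacing $A$ by an asymptotically equivalent function, which affects none of our statements.
\begin{itemize}
\item The function $|A|$ is regularly varying with index $\rho$. Thus $A(tx)/A(t) \to x^\rho$ locally uniformly in $x > 0$, and $1/|A(t)|$ grows at most polynomially.
\item For any $\varepsilon, \delta > 0$, there is a $t_0 > 1$ such that, whenever $t, tx \geq t_0$, the ratio in \eqref{eq:logsecond} is within $\varepsilon x^\rho \max\{x^\delta, x^{-\delta}\}$ of its limit.
\end{itemize}
Taking $\varepsilon = 1$ and $\delta = 1/4$, we get a constant $C$ such that
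\begin{equation}
\label{eq:bound}
\left|\frac{f(tx) - f(t)}{A(t)}\right| \leq C \max\big\{x^{1/4},\, x^{\rho - 1/4}\big\} \quad \text{for } t,\, tx \geq t_0.
\end{equation}

\subsection{A Preparatory Lemma}

\begin{lemm}
\label{lemm:block}
Assume \eqref{eq:second} and \eqref{eq:technical}, and let $\xi_s = r(Y_1, \ldots, Y_s)/A(s)$. As $s \to \infty$,
\[
\EE[\xi_s] \to \Gamma(1 - \rho) \quad \text{and} \quad \EE[\xi_s^2] = O(1).
\]
\end{lemm}

\begin{proof}
We first check that $\EE[f(Y_1)^2] < \infty$. Setting $t = t_0$ in \eqref{eq:bound} gives $f(y) = O(y^{1/4})$ for $y \geq t_0$, which handles the event $Y_1 \geq t_0$. On its complement, $|f(Y_1)|$ is at most a constant plus $(\log X_1)_-$. This variable has an exponentially decaying tail, since $F(e^{-u}) = o(e^{-u/\beta})$ by \eqref{eq:technical}.

Now write $\xi_s = h_s(Z_1) - h_s(Z_2)$, where $Z_1 = s/Y_{s,s}$, $Z_2 = s/Y_{s-1,s}$, and
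\[
h_s(z) := \frac{f(s/z) - f(s)}{A(s)} \longrightarrow h(z) := \frac{z^{-\rho} - 1}{\rho}.
\]
The variables $Z_1$ and $Z_2$ are the two smallest of $s$ independent uniform points in $(0,s)$, so their densities on that interval are
\[
p_1(z) = (1 - z/s)^{s-1}, \qquad p_2(z) = (1 - 1/s)\, z\, (1 - z/s)^{s-2}.
\]
For $s \geq 4$, each $p_i(z)$ is at most $(1+z)e^{-z/2}$, and it converges to $z^{i-1}e^{-z}$ as $s \to \infty$. We claim that
\begin{equation}
\label{eq:moments}
\int_0^s h_s(z)^q\, p_i(z)\, dz \longrightarrow \int_0^\infty h(z)^q\, z^{i-1} e^{-z}\, dz \quad \text{for } i, q \in \{1, 2\},
\end{equation}
with finite limits. On $z \leq s/t_0$, \eqref{eq:bound} gives $|h_s(z)| \leq C\max\{z^{-1/4}, z^{1/4 - \rho}\}$ once $s \geq t_0$. This part of the integral therefore tends to the stated limit by dominated convergence. For the other part, since $s/Y_1$ is uniform on $(0,s)$,
\[
\int_{s/t_0}^s h_s(z)^2\, p_i(z)\, dz \leq s(1+s)\, e^{-s/(2t_0)}\, \frac{\EE\big[(f(Y_1) - f(s))^2\big]}{A(s)^2} \longrightarrow 0,
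\]
because the last fraction grows at most polynomially. By Cauchy--Schwarz, the corresponding integral with $q = 1$ also tends to zero. This proves \eqref{eq:moments}.

The case $q = 2$ shows that $\EE[\xi_s^2] = O(1)$. For $q = 1$, we integrate by parts, using $(1-z)e^{-z} = (ze^{-z})'$ and $h'(z) = -z^{-\rho-1}$:
\[
\EE[\xi_s] \longrightarrow \int_0^\infty h(z)\,(1-z)\,e^{-z}\, dz = \int_0^\infty z^{-\rho} e^{-z}\, dz = \Gamma(1 - \rho). \qedhere
\]
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma \ref{lemm:forms}]
Fix the data, draw a uniform subset $I$ of size $s$, and delete one of its elements at random. What remains is a uniform subset of size $s - 1$. With probability $1/s$ we delete the best-ranked element, and the log maximum falls by $H(X_I)$; otherwise it does not change. Hence $M(s) - M(s-1)$ is the average of $H(X_I)/s$, which is the first equality.

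If the two best ranks in $I$ are $i < l$, then $H(X_I) = D_i + \ldots + D_{l-1}$. The term $D_j$ appears in this sum if and only if $I$ contains exactly one of the ranks $1, \ldots, j$. The second equality now follows from \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:tie}]
Let $J$ and $J'$ be the best ranks in independent subsamples of sizes $s$ and $t$, so that $c := c(s,t) = \PP[J = J']$. We have
\[
\PP[J \geq j] = \binom{n+1-j}{s} \Big/ \binom{n}{s} = \frac{n+1-j}{s}\, w_j(s),
\]
and likewise for $J'$. Therefore
\[
1 + c = \PP[J \geq J'] + \PP[J' \geq J] = \theta \sum_j (n+1-j)\, w_j(s)\, w_j(t),
\]
or equivalently
\[
\big((n+1)\theta - 1\big)\, c = 1 + \theta \sum_j j\,w_j(s)\, w_j(t).
\]
The last sum lies in $[0,1]$, because $j\,w_j(s) \leq 1$ by \eqref{eq:one} and the $w_j(t)$ sum to 1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:remainder}]
Shuffle $Y_1, \ldots, Y_n$ by an independent uniform permutation, and let $B$ be the average of $r/A(s)$ over the first $\lfloor n/s \rfloor$ disjoint blocks of length $s$. The shuffled sample is still \emph{iid}, so $B$ is an average of independent copies of $\xi_s$. Given the data, each block is a uniform subsample, so $\EE[B \mid Y_1, \ldots, Y_n] = R_n(s)/A(s)$. Conditional expectation preserves the mean and cannot increase the variance. By Lemma \ref{lemm:block},
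\[
\EE\left[\frac{R_n(s)}{A(s)}\right] = \EE[\xi_s] \to \Gamma(1 - \rho), \qquad
\Var\left[\frac{R_n(s)}{A(s)}\right] \leq \frac{\Var[\xi_s]}{\lfloor n/s \rfloor} \to 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Regular variation gives $\sqrt{k}\,A(s_a) \to \lambda\,(a/2)^{-\rho}$. Since the weights sum to 1, it follows from \eqref{eq:split} and Lemma \ref{lemm:remainder} that
\begin{equation}
\label{eq:expansion}
\sqrt{k}\,\big(RBM_{ak,n} - \gamma\big) = S_n(a) + \mu_a + \eta_n(a), \qquad S_n(a) := \gamma\sqrt{k} \sum_j w_j(s_a)\,(E_j - 1),
\end{equation}
where $\EE[\eta_n(a)^2] \to 0$.

Apply Lemma \ref{lemm:tie} with $s = s_a$ and $t = s_b$. Then $\theta \to 0$ and $(n+1)\theta - 1 \sim (a+b)k/2$, so
\begin{equation}
\label{eq:cov}
\Cov\big[S_n(a), S_n(b)\big] = \gamma^2\, k\, c(s_a, s_b) \longrightarrow \frac{2\gamma^2}{a+b}.
\end{equation}

Any fixed linear combination of $S_n(a_1), \ldots, S_n(a_m)$ has the form $\sum_j v_{nj}(E_j - 1)$. Its variance $\sum_j v_{nj}^2$ converges by \eqref{eq:cov}, and $v_n := \max_j |v_{nj}| = O(k^{-1/2})$ because $w_j(s) \leq s/n$. For each $\varepsilon > 0$, the Lindeberg sum is thus at most
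\[
\Big(\sum_j v_{nj}^2\Big)\, \EE\Big[(E_1 - 1)^2\, 1\{v_n |E_1 - 1| > \varepsilon\}\Big] \longrightarrow 0.
\]
By the Lindeberg central limit theorem and the Cram\'er--Wold device, the $S_n(a_i)$ converge jointly to a centered normal vector with covariances \eqref{eq:cov}. Finally, the terms $\eta_n(a_i)$ in \eqref{eq:expansion} vanish in mean square. They change neither the limit law nor, by Cauchy--Schwarz, the limits of the means and covariances.
\end{proof}

\end{document}
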